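# Extended Well-posedness for Quasivariational Inequalities with Typical Loads

Claude

*Autonomous unpublished manuscript*

**2020 AMS Sub. Class.:** 49J40, 49K40, 47H05, 54E52.

**Key words:** Quasivariational inequalities, extended well-posedness, Baire category, wild Cantor set.

**Abstract.** Consider a quasivariational inequality with a bounded, monotone, hemicontinuous operator on a bounded closed convex subset of a reflexive Banach space. Assume that every right-hand side (load) has exactly one solution, and that the constraint depends continuously, in the Hausdorff distance, on finitely many weakly continuous functionals. We prove that approximating sequences converge in norm for a residual set of loads, and that a typical continuous one-parameter family of loads is extended well-posed at every parameter. Two examples in Hilbert space show that this is sharp. For a general completely continuous constraint, a whole ball of loads can be ill-posed. With only two functionals, an open set of two-parameter families can fail to be extended well-posed. For a constant constraint, any finite number of parameters is allowed.

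## 1. Introduction

Well-posedness expresses that approximate solutions of a problem are close to its exact solution. Tykhonov [14] defined it for minimization problems, and Zolezzi [20] introduced the extended version, in which the data are perturbed as well. Lucchetti & Patrone [9] carried Tykhonov's notion over to variational inequalities, Lignola [7] treated quasivariational inequalities (QVI), and Fang & Hu [3] treated inequalities defined by bifunctions. Zhang, He & Gao [19] studied extended well-posedness for QVI defined by bifunctions. Their Theorem 5.1 asserts that, in $\mathbb R^n$, it follows from unique solvability for every parameter. Their Theorem 5.2, set in a reflexive space, concludes only with weak convergence.

Norm convergence can fail for a particular load even when the constraint is constant. An example is a compact positive definite operator on the unit ball of $\ell^2$ with load zero. This suggests the following question.

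*If a monotone QVI is uniquely solvable for every load, is it well-posed in norm for most loads, and extended well-posed along most families of loads?*

We answer it for bounded, monotone, hemicontinuous operators on bounded closed convex sets in reflexive spaces. The constraint map is assumed continuous from the weak topology to the Hausdorff distance. The answer has three levels.

1. If the constraint is constant, typical families with any finite number of parameters are extended well-posed (Corollary 3.2).
2. If the constraint depends on finitely many weakly continuous functionals, typical loads and typical one-parameter families are well-posed (Theorem 4.1 and Corollary 4.2). The same holds for moving sets when the operator is linear. For two-parameter families the conclusion can fail with two functionals (Theorem 5.3).
3. For a general constraint, the well-posed loads need not be dense (Theorem 5.2).

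The norm convergence results for QVI that we know use an additional hypothesis such as strong monotonicity (see [5, 16]), or assume a metric condition on the approximate solution sets [7, 19]. Generic well-posedness is classical in minimization [4]. For variational inequalities, generic norm continuity of the solution map follows from Kenderov's theorem on monotone operators [6, 11]. Finer estimates of the exceptional sets of monotone operators and convex functions are given in [8, 12, 18]. These results do not apply to a QVI, whose solution map need not be monotone. Nor do they show that the exceptional loads can be avoided at every point of a family. The parametric variational principle of [2] does treat all parameters at once, but for minimization with nonlinear convex perturbations.

Our proofs borrow three ideas: the cone estimate of Preiss & Zajíček [12], the minimality argument used for usco maps [11], and the use of covers of finite order to avoid small sets, as in [15].

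## 2. Preliminaries

Let $E$ be a real reflexive Banach space and $K\subset E$ a nonempty bounded closed convex set of diameter $D$. Denote by $\mathcal C$ the family of nonempty closed convex subsets of $K$, with the Hausdorff distance $H$. A map $S:K\to\mathcal C$ is *completely continuous* if it is continuous from the weak topology to $H$. Such a map satisfies the conditions imposed on $S$ in [19, Theorem 5.2].

The bifunction $h:K\times E\to\mathbb R$ always satisfies the following assumption.

**(H)** $h(u,v-u)+h(v,u-v)\le0$ for $u,v\in K$. Each $h(u,\cdot)$ is convex, vanishes at $0$, and is $L$-Lipschitz, with $L$ independent of $u$.

This includes the *operator case* $h(u,d)=\langle Au,d\rangle$, where $A:K\to E^*$ is bounded, monotone and hemicontinuous. For a *load* $q\in E^*$ we consider

$$(\mathrm{QVI})_q\qquad u\in S(u),\qquad h(u,u-v)\le\langle q,u-v\rangle\quad\forall v\in S(u).$$

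For $C\in\mathcal C$ and $w\in K$, define the residual

$$r(C,q,w)=\max\Big\{d(w,C),\ \sup_{v\in C}\big[h(w,w-v)-\langle q,w-v\rangle\big]\Big\}.$$

Then $u$ is a solution if and only if $r(S(u),q,u)=0$. Moreover,

$$|r(C,q,w)-r(C',q',w)|\le(1+L+\|q\|)H(C,C')+D\|q-q'\|.\tag{2.1}$$

**Definition 2.1.** A sequence $\{w_k\}\subset K$ is *approximating* for $q$ if $r(S(w_k),q,w_k)\to0$. The load $q$ is:

(i) *well-posed* (*weakly well-posed*) if it has a unique solution $u_q$ and every approximating sequence converges to $u_q$ in norm (weakly);

(ii) *well-posed in the generalized sense* if it has a solution and every approximating sequence has a subsequence converging in norm to a solution.

**Remark 1.** A continuous map $g:\mathbb R^m\to E^*$ defines the parametric QVI of [19] with bifunction $h(u,d)-\langle g(p),d\rangle$. By (2.1), its approximating sequences corresponding to $p_k\to p$ are exactly the approximating sequences for $g(p)$. So the family $g$ is *extended well-posed* (in the generalized sense) if and only if every $g(p)$ is well-posed (in the generalized sense).

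We give $C(\mathbb R^m,E^*)$ the completely metrizable topology of uniform convergence on compact sets. A property holds for a *typical* $g$ if it holds on a dense $G_\delta$ set.

**Definition 2.2.** For $c>0$, let $\mathcal D_c$ be the set of $(C,q,u)\in\mathcal C\times E^*\times K$ such that

$$\operatorname{diam}\{w\in K\cap V:\ r(C,q,w)\le\varepsilon\}\ge c$$

for every $\varepsilon>0$ and every weakly open $V\ni u$, where $\operatorname{diam}\emptyset=0$. Let $\mathcal B_c$ be the projection of $\mathcal D_c$ onto $\mathcal C\times E^*$.

**Lemma 2.3.** *In the operator case, let $S$ be completely continuous. Then the weak limit of a weakly convergent approximating sequence is a solution. In particular, a load with a unique solution is weakly well-posed.*

*Proof.* This is Minty's argument. Let $w_k\rightharpoonup u$ be approximating and put $C=S(u)$. By (2.1), $r(C,q,w_k)\to0$, so $u\in C$. For $v\in C$ we have $\langle Av-q,w_k-v\rangle\le r(C,q,w_k)$ by monotonicity. Hence $\langle Av-q,u-v\rangle\le0$. Replace $v$ by $u+t(v-u)$, divide by $t$, and let $t\downarrow0$. The last assertion follows from the weak sequential compactness of $K$. □

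**Lemma 2.4.** *The set $\mathcal D_c$ is closed when $K$ carries the weak topology, and $\mathcal B_c$ is closed. If $(C,q)\notin\bigcup_j\mathcal B_{1/j}$, then every weakly convergent sequence $\{w_k\}\subset K$ with $r(C,q,w_k)\to0$ converges in norm.*

*Proof.* Suppose that $V$ and $\varepsilon$ show that $(C,q,u)\notin\mathcal D_c$. By (2.1), $V$ and $\varepsilon/2$ show the same for $(C',q',u')$ whenever $u'\in V$ and $(C',q')$ is near $(C,q)$. Thus $\mathcal D_c$ is closed. So is $\mathcal B_c$, because $K$ is weakly compact.

If $w_k\rightharpoonup u$ is not a Cauchy sequence, then for some $j$ all its tails have diameter at least $1/j$. If also $r(C,q,w_k)\to0$, each set in Definition 2.2 contains a tail. Hence $(C,q,u)\in\mathcal D_{1/j}$. □

**Lemma 2.5.** *Let $\|q\|,\|q'\|\le M$, $\Lambda=1+L+M$ and $(C',q',u')\in\mathcal D_c$. Then, for all $C\in\mathcal C$ and $w\in K$,*

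$$\langle q'-q,w-u'\rangle\le\Lambda\big(r(C,q,w)+2H(C,C')\big).$$

*Proof.* Take $w'\in K$ and write $r=r(C,q,w)$, $r'=r(C',q',w')$ and $H=H(C,C')$. Since $d(w',C)\le r'+H$ and $d(w,C')\le r+H$, we have

$$h(w,w-w')-\langle q,w-w'\rangle\le r+(L+M)(r'+H),$$

$$h(w',w'-w)-\langle q',w'-w\rangle\le r'+(L+M)(r+H).$$

By (H),

$$h(w,w-w')+h(w',w'-w)\ge-h(w,w'-w)-h(w',w-w')\ge0.$$

Adding the first two inequalities therefore gives $\langle q'-q,w-w'\rangle\le\Lambda(r+r'+2H)$. By Definition 2.2, we can choose $w'$ so that $r'$ and $|\langle q'-q,w'-u'\rangle|$ are arbitrarily small. □

We also need two known results.

**Lemma 2.6 ([10]).** *Every nonempty weakly compact subset of a Banach space has nonempty relatively weakly open subsets of arbitrarily small diameter.*

**Lemma 2.7 ([17]).** *The Hilbert cube $Q=[0,1]^{\mathbb N}$ contains a Cantor set $W$ such that some loop in $Q\setminus W$ is not null-homotopic in $Q\setminus W$.*

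## 3. Extended Well-posedness in the Generalized Sense

In this section we show that one small perturbation of the load avoids $\mathcal B_c$ along an entire finite-dimensional family of constraint sets.

**Theorem 3.1.** *Let (H) hold, let $c>0$, and let $\omega\mapsto C_\omega$ be a continuous map from a compact metric space $\Omega$ into $\mathcal C$. Assume that one of the following holds:*

*(i) $\Omega\subset\mathbb R^n$ for some $n$;*

*(ii) $C_\omega$ does not depend on $\omega$.*

*Then the maps $g$ with $(C_\omega,g(\omega))\notin\mathcal B_c$ for all $\omega\in\Omega$ form a dense open subset of $C(\Omega,E^*)$.*

*Proof.* For weakly closed $F\subset K$, put

$$G_F=\{g:\ (C_\omega,g(\omega),u)\in\mathcal D_c\text{ for some }\omega\in\Omega,\ u\in F\}.$$

This set is closed, by Lemma 2.4 and the compactness of $\Omega\times F$. We must show that $G_K$ has empty interior. Assume (i) first, and let $\sigma=c/(72(n+1))$.

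*Step 1: if $\operatorname{diam}F\le\sigma$, then $G_F$ has empty interior.* Fix $g$ and $\rho\in(0,1)$. Let $\Lambda$ correspond to $M=\|g\|_\infty+1$ in Lemma 2.5. Choose $\eta\in(0,\rho)$ with

$$(3\Lambda+D+2)\eta<\frac{\rho c}{24(n+1)}.\tag{3.1}$$

Take a finite open cover $\{O_i\}$ of $\Omega$ such that each point lies in at most $n+1$ members, and such that $C_\omega$ and $g(\omega)$ oscillate by at most $\eta$ on each member. Let $\{\varphi_i\}$ be a subordinate partition of unity.

Call $i$ *active* if there are $\omega_i\in O_i$, $q_i\in E^*$ and $u_i\in F$ with

$$\|q_i-g(\omega_i)\|\le\rho,\qquad(C_{\omega_i},q_i,u_i)\in\mathcal D_c.$$

Fix such data for each active index. We choose successively, for the active indices, points $w_i=u_i+z_i\in K$ and unit functionals $f_i$ such that

$$r(C_{\omega_i},q_i,w_i)\le\eta,\qquad|\langle g(\omega_i)-q_i,z_i\rangle|\le\eta,\tag{3.2}$$

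$$\langle f_i,z_i\rangle\ge c/12,\qquad|\langle f_j,z_i\rangle|\le\eta\quad(j\ne i).\tag{3.3}$$

Suppose that the choices have been made for the active $j<i$, and let $Y$ be the span of these $z_j$. Take finitely many unit functionals $y_l^*$ with $\max_l|\langle y_l^*,y\rangle|\ge\|y\|/2$ on $Y$. The conditions

$$|\langle y_l^*,z\rangle|<c/24,\qquad|\langle f_j,z\rangle|<\eta\ \ (j<i),\qquad|\langle g(\omega_i)-q_i,z\rangle|<\eta$$

define a weak neighbourhood of $0$. By Definition 2.2, it contains some $z_i$ with $\|z_i\|>c/3$ for which $w_i\in K$ and (3.2) holds. For $y\in Y$,

$$\|z_i-y\|\ge\max\{c/3-\|y\|,\ \|y\|/2-c/24\}\ge c/12.$$

The Hahn–Banach theorem gives a unit functional $f_i$ that vanishes on $Y$ and satisfies $\langle f_i,z_i\rangle\ge c/12$. This completes the induction.

Set $g'=g+\rho\sum_{i\text{ active}}\varphi_if_i$, so that $\|g'-g\|_\infty\le\rho$. Suppose that $(C_\omega,g'(\omega),u)\in\mathcal D_c$ for some $\omega\in\Omega$ and $u\in F$. Choose $i$ with $\varphi_i(\omega)\ge1/(n+1)$. The triple $(\omega,g'(\omega),u)$ shows that $i$ is active.

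Put $e=g'(\omega)-q_i$. Then $\|e\|\le3\rho$, and Lemma 2.5 gives

$$\langle e,w_i-u\rangle\le3\Lambda\eta.$$

On the other hand, write

$$e=(g'(\omega)-g(\omega))+(g(\omega)-g(\omega_i))+(g(\omega_i)-q_i).$$

By (3.2) and (3.3),

$$\begin{aligned}\langle e,w_i-u\rangle&=\langle e,z_i\rangle+\langle e,u_i-u\rangle\\&\ge\frac{\rho c}{12(n+1)}-\eta-D\eta-\eta-3\rho\sigma\\&=\frac{\rho c}{24(n+1)}-(D+2)\eta.\end{aligned}$$

These two bounds contradict (3.1). Hence $g'\notin G_F$.

*Step 2: $G_K$ has empty interior.* Suppose that $G_K$ contains a nonempty open set $G$. By compactness, the property $G\subset G_F$ passes to the intersection of a chain of weakly closed sets $F$. Zorn's lemma gives a minimal such $F$, and it is nonempty.

By Lemma 2.6, there is a weakly open $V$ with $F\cap V\ne\emptyset$ and $\operatorname{diam}(F\cap V)\le\sigma$. The weak closure $F_1$ of $F\cap V$ has the same diameter. Now $G\subset G_{F_1}\cup G_{F\setminus V}$. The first set has empty interior and the second is closed, so $G\subset G_{F\setminus V}$. This contradicts minimality and proves case (i).

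In case (ii), a Schauder projection approximates $g$ uniformly by a map $g_0$ with values in a finite-dimensional subspace. Apply case (i) to the inclusion of the compact set $g_0(\Omega)$ into $E^*$, and compose the resulting map with $g_0$. □

**Corollary 3.2.** *In the operator case, let $S\equiv C$ be constant and let $m\ge1$. Then a typical $g\in C(\mathbb R^m,E^*)$ is extended well-posed in the generalized sense. If every load has a unique solution, a typical $g$ is extended well-posed.*

*Proof.* The restriction map from $C(\mathbb R^m,E^*)$ to $C([-j,j]^m,E^*)$ is continuous. It is also open, since a correction on the cube extends with the same uniform norm. By Theorem 3.1, the maps $g$ with $(C,g(p))\notin\mathcal B_{1/j}$ for all $p\in[-j,j]^m$ form a dense open set.

The sets $\mathcal B_{1/j}$ increase with $j$. Hence a typical $g$ avoids all of them at every $p$. Solutions exist by the classical theorem for monotone variational inequalities, and Lemmas 2.3 and 2.4 complete the proof. □

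## 4. Conditions for Extended Well-posedness

For a QVI, changing the load also changes the constraint set at the solution. A fixed point argument takes this into account.

**Theorem 4.1.** *Assume that:*

*(i) $h$ satisfies (H), and every load is weakly well-posed;*

*(ii) $S:K\to\mathcal C$ has one of the following forms:*

- *(a) $S(u)=C(\psi(u))$, where $\psi:K\to\mathbb R^n$ is weakly continuous and $C:\psi(K)\to\mathcal C$ is continuous;*
- *(b) $S(u)=C+\Phi(u)$, where $\Phi:K\to E$ is weak-to-norm continuous, and $h(u,d)=\langle Au,d\rangle$ with $A:E\to E^*$ bounded, linear and monotone.*

*Then the loads that are not well-posed are covered by countably many closed sets $\Sigma$ such that, for every open ball $U\subset E^*$, the set $U\setminus\Sigma$ is connected and dense in $U$. Consequently, the well-posed loads form a residual set, and a typical $g\in C(\mathbb R,E^*)$ is extended well-posed.*

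*Proof.* In case (b), write $\psi=\Phi$ and $C(\xi)=C+\xi$. In both cases $S$ is completely continuous and $\Xi=\psi(K)$ is a compact metric space. Fix $c>0$.

*Step 1.* The maps $g\in C(\Xi\times[0,1],E^*)$ satisfying

$$(C(\xi),g(\xi,t))\notin\mathcal B_c\qquad\forall(\xi,t)\in\Xi\times[0,1]\tag{4.1}$$

are dense. In case (a) this is Theorem 3.1(i).

In case (b), take a closed ball $K'$ containing $C$ and $K-\Xi$. Define $r'$ and $\mathcal B_c'$ with $K'$ in place of $K$. Linearity gives

$$r(C+\xi,q,w)=r'(C,q-A\xi,w-\xi).$$

So $(C+\xi,q)\in\mathcal B_c$ implies $(C,q-A\xi)\in\mathcal B'_c$. It remains to apply Theorem 3.1(ii) to $g(\xi,t)-A\xi$.

*Step 2.* If $q_k\to q$, then $\{u_{q_k}\}$ is approximating for $q$ by (2.1). Thus $q\mapsto u_q$ is norm-to-weak continuous, and

$$\Sigma_c=\{q:\ (S(u_q),q)\in\mathcal B_c\}$$

is closed.

Let $q\notin\bigcup_j\Sigma_{1/j}$ and let $\{w_k\}$ be approximating for $q$. Then $w_k\rightharpoonup u_q$, so $r(S(u_q),q,w_k)\to0$ by (2.1). By Lemma 2.4, $w_k\to u_q$ in norm. Hence the sets $\Sigma_{1/j}$ cover the loads that are not well-posed.

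*Step 3.* Given $g$ satisfying (4.1), let $Y$ be the closed convex hull of its range. This set is compact. Define the continuous map

$$G:Y\times[0,1]\to Y,\qquad G(q,t)=g(\psi(u_q),t).$$

If $G(q,t)=q$, then $q$ is a value of $g$, and $q\notin\Sigma_c$ by (4.1). We may choose $g$ with values in any prescribed open ball. Schauder's theorem, applied to $G(\cdot,0)$, then shows that the complement of $\Sigma_c$ is dense.

For connectedness we use Browder's continuation principle [1], derived from the fixed point theorem as in [13]. Suppose that $U\setminus\Sigma_c$ is the union of disjoint nonempty open sets $V_0$ and $V_1$. Pick $q_i\in V_i$. Choose $g$ satisfying (4.1) so close to $(1-t)q_0+tq_1$ that its values lie in $U$ and $g(\xi,i)\in V_i$ for all $\xi$ and $i=0,1$.

The compact set $Z=\{(q,t):G(q,t)=q\}$ splits into the disjoint closed sets $Z_i=\{(q,t)\in Z:q\in V_i\}$. Take a continuous $\lambda:Y\times[0,1]\to[0,1]$ equal to $1$ on $Z_0$ and to $0$ on $Z_1$. By Schauder's theorem, the map $(G,\lambda)$ has a fixed point $(q,t)$, which lies in $Z$. If it lies in $Z_0$, then $t=1$, so $q=g(\psi(u_q),1)\in V_1$. This is impossible. The case of $Z_1$ is symmetric.

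*Step 4.* Baire's theorem now shows that the well-posed loads are residual.

Let $g:[-j,j]\to E^*$ be continuous and let $\varepsilon>0$. Divide the interval so that $g$ maps the $i$th piece into an open ball $U_i$ of radius $\varepsilon$. At each division point, including the endpoints, choose a load outside $\Sigma_{1/j}$ that lies in the adjacent balls. Each $U_i\setminus\Sigma_{1/j}$ is open and connected, so consecutive loads can be joined by a path in it. The resulting path avoids $\Sigma_{1/j}$ and is within $2\varepsilon$ of $g$.

As in Corollary 3.2, the maps $g\in C(\mathbb R,E^*)$ with $g([-j,j])\cap\Sigma_{1/j}=\emptyset$ therefore form a dense open set. Every $g$ in the intersection of these sets is extended well-posed. □

**Corollary 4.2.** *In the operator case, assume (ii) of Theorem 4.1. If every load has exactly one solution, then all conclusions of Theorem 4.1 hold.*

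*Proof.* Apply Lemma 2.3. □

**Example 4.1.** Let $E$ be a Hilbert space, let $A$ be compact, self-adjoint and positive definite, and put $|u|_A=\langle Au,u\rangle^{1/2}$. Let $S(u)=C+\Phi(u)$ be as in (b), with $\Phi$ a strict contraction for $|\cdot|_A$.

The solutions $u,u'$ of the variational inequalities on $C+\xi$ and $C+\xi'$ satisfy $|u-u'|_A^2\le\langle A(u-u'),\xi-\xi'\rangle$. Hence $|u-u'|_A\le|\xi-\xi'|_A$. Since $K$ is compact for $|\cdot|_A$, Banach's contraction principle gives a unique solution for every load. Corollary 4.2 applies, although $A$ is not strongly monotone in infinite dimensions.

## 5. Sharpness of the Conditions

The two theorems of this section come from one construction. We enlarge the feasible set of a variational inequality along tangent directions. This leaves the solutions unchanged but creates new approximating sequences.

Let $E=\mathbb R\times\ell^2\times\ell^2$, identified with its dual. Let $b_0$ be the first unit vector of the middle factor, and let $e_1,e_2,\dots$ be the unit vectors of the last factor. Fix a dense sequence $\{s_k\}$ of distinct points of $[0,1]$ with $s_1=0$ and $s_2=1$. The operator

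$$J:C[0,1]\to\ell^2,\qquad J\xi=\Big(2^{-j}\int_0^1t^j\xi(t)\,dt\Big)_{j\ge0},$$

is bounded and injective. For $\xi\ge0$ we have $\|J\xi\|\le2\int\xi=2\langle b_0,J\xi\rangle$.

Give $\mathbb R\times C[0,1]$ the maximum norm and the pointwise order. Put

$$\mathcal M=\{(\tau,\xi):\ \xi\text{ is 1-Lipschitz},\ 0\le\xi\le\tau\le1\},$$

$$X=\{(\tau,J\xi,x):\ (\tau,\xi)\in\mathcal M,\ \|x\|^2\le\tau,\ x_k^2\le\xi(s_k)\ \ \forall k\}.$$

The set $\mathcal M$ is compact and convex, and $X$ is weakly compact and convex. Since $J$ is injective and $\mathcal M$ is compact, the map $\zeta:X\to\mathcal M$ given by $\zeta(\tau,J\xi,x)=(\tau,\xi)$ is weak-to-norm continuous. Write $N_X(u)$ for the normal cone to $X$ at $u$.

Let $z=(1,J1,0)$. For $(\tau,\xi)\ge0$, define

$$\Delta(\tau,\xi)=(1-\tau)_+\,\overline{\operatorname{co}}\Big(\{0\}\cup\{e_k+2\sqrt{\xi(s_k)}\,z:\ k\ge1\}\Big).$$

This set depends continuously on $(\tau,\xi)$ in the Hausdorff distance.

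Fix a compact, self-adjoint, positive definite operator $A$ on $E$ with $\|Au\|\le1$ on $X$. Let $\pi$ be the projection onto $X$ for the norm $|\cdot|_A$ of Example 4.1. This norm induces the weak topology on bounded sets, so $\pi$ is weakly continuous on them.

For a continuous map $\Theta:\mathcal M\to\mathbb R\times C[0,1]$ with $\Theta(y)\ge y$ for all $y$, set

$$S_\Theta(w)=X+\Delta\big(\Theta(\zeta(\pi w))\big).$$

Let $K$ be a closed ball containing all these sets. Then $S_\Theta:K\to\mathcal C$ is completely continuous. Finally, let $U$ be the open unit ball centred at $q_*=(-10,-10b_0,0)$.

**Lemma 5.1.** *For the QVI with data $A$ and $S_\Theta$, the following hold.*

*(i) Each load $q$ has exactly one solution, namely the minimizer $u_q$ of $\frac12\langle Au,u\rangle-\langle q,u\rangle$ on $X$.*

*(ii) If $q\in U$ and $\Theta(\zeta(u_q))=\zeta(u_q)$, then $q$ is not well-posed, even in the generalized sense.*

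*(iii) There is a continuous map $\gamma$ from the closed unit disc into $U$ such that $p\mapsto\zeta(u_{\gamma(p)})$ is injective.*

*Proof.* (i) We first show that

$$\langle\nu,d\rangle\le0\quad\text{whenever }u\in X,\ \nu\in N_X(u),\ d\in\Delta(\Theta(\zeta(u))).\tag{5.1}$$

Write $u=(\tau,J\xi,x)$ and $\Theta(\zeta(u))=(\hat\tau,\hat\xi)$. We may suppose that $\hat\tau<1$, and then $\tau<1$. Put $\alpha=2\hat\xi(s_k)^{1/2}$, so that $\alpha\ge2|x_k|$. For small $t>0$, the defining inequalities of $X$ show that

$$u+te_k+(\alpha t+t^2)z\in X.$$

Hence $\langle\nu,e_k+\alpha z\rangle\le0$, which proves (5.1).

Suppose that $w\in S_\Theta(w)$. The vector $\nu=A(w-\pi w)$ belongs to $N_X(\pi w)$. So (5.1) gives $\langle\nu,w-\pi w\rangle\le0$, and therefore $w=\pi w\in X$. For $u\in X$ we have $X\subset S_\Theta(u)$, and by (5.1) these two sets have the same normal cone at $u$. Thus the QVI has the same solutions as the variational inequality on $X$.

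(ii) Write $u_q=(\tau,J\xi,x)$ and $\nu=q-Au_q=(-a,-b,y)$. Since $\|\nu-q_*\|<2$, we have

$$a>8,\qquad\|y\|<2,\qquad\langle b,J\eta\rangle\ge6\int\eta\quad\text{for }\eta\ge0.$$

The point $u_q$ maximizes $\langle\nu,\cdot\rangle$ on $X$. Comparison with $0\in X$ gives $8\tau\le2\sqrt\tau$, so $\tau\le1/16$. Next put

$$\xi_x(t)=\sup_k\big(x_k^2-|t-s_k|\big)_+.$$

Then $\xi_x\le\xi$ and $(\tau,J\xi_x,x)\in X$. Maximality forces $\xi=\xi_x$. So $\xi$ is positive only on a union of intervals of total length at most $2\|x\|^2\le1/8$. In particular, $\xi(t_0)=0$ for some $t_0$.

Choose $k_j\to\infty$ with $s_{k_j}\to t_0$, and put

$$w_j=u_q+(1-\tau)\Big(e_{k_j}+2\sqrt{\xi(s_{k_j})}\,z\Big)\in S_\Theta(u_q).$$

Then $w_j\rightharpoonup u_q$ and $\|w_j-u_q\|\to1-\tau>0$. Since $Aw_j\to Au_q$ in norm,

$$\langle Aw_j-q,w_j-v\rangle\to\langle Au_q-q,u_q-v\rangle\le0$$

uniformly in $v\in S_\Theta(u_q)$. Also $H(S_\Theta(w_j),S_\Theta(u_q))\to0$. By (2.1), $\{w_j\}$ is approximating. It has no norm convergent subsequence.

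(iii) For $x=(x_1,x_2,0,\dots)$ with $0\le x_1,x_2\le1/2$, put

$$u(x)=(\|x\|^2,J\xi_x,x)\in X,\qquad\nu(x)=q_*+20\sum_{i=1}^2(x_i+x_i^3)e_i.$$

The function $\phi(s)=\int_0^{1/2}(s^2-t)_+\,dt$ is convex and equals $s^4/2$ for $s^2\le1/2$. Every $u'=(\tau',J\xi',x')\in X$ satisfies

$$\tau'\ge(x_1')^2+(x_2')^2,\qquad\int\xi'\ge\phi(x_1')+\phi(x_2').$$

Therefore

$$\langle\nu(x),u'\rangle\le\sum_{i=1}^2\big[20(x_i+x_i^3)x_i'-10(x_i')^2-10\phi(x_i')\big],$$

with equality for $u'=u(x)$. Each summand is concave in $x_i'$ and stationary at $x_i'=x_i$. Hence $\nu(x)\in N_X(u(x))$, and $u(x)$ is the solution for the load $q(x)=Au(x)+\nu(x)$.

The map $x\mapsto q(x)$ is continuous, and $q(0)=q_*$. Moreover, $\xi_x(0)=x_1^2$ and $\xi_x(1)=x_2^2$. To obtain $\gamma$, restrict this map to a small disc in the positive quadrant near the origin. □

**Theorem 5.2.** *In a separable Hilbert space there is a QVI on a closed ball, with a compact positive definite linear operator and a completely continuous constraint map, such that:*

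*(i) every load has exactly one solution and is weakly well-posed;*

*(ii) no load in a certain open ball is well-posed.*

*Proof.* Take $\Theta$ to be the identity, and apply Lemmas 5.1 and 2.3. □

**Theorem 5.3.** *In a separable Hilbert space there is a QVI with a compact positive definite linear operator such that:*

*(i) all assumptions of Theorem 4.1 hold, in case (a) with $n=2$;*

*(ii) for every $m\ge2$, some nonempty open subset of $C(\mathbb R^m,E^*)$ contains no extended well-posed family.*

*Proof.* Take $W\subset Q$ and an essential loop $\alpha$ in $Q\setminus W$ from Lemma 2.7. Since $Q$ is convex, every loop uniformly close to $\alpha$ is also essential in $Q\setminus W$.

By Lemma 5.1(iii), $\ell(p)=\zeta(u_{\gamma(p)})$ embeds the unit circle in $\mathcal M$. Extend $\alpha\circ\ell^{-1}$ to a continuous map $\mathcal M\to Q$ by Tietze's theorem. Keep its first $N$ coordinates, and replace the others by $\tau,\xi(s_1),\xi(s_2),\dots$. For large $N$, this gives an embedding $\iota:\mathcal M\to Q$ such that $\iota\circ\ell$ is an essential loop in $Q\setminus W$.

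The compact set $W_0=\iota^{-1}(W)$ is nonempty, because $\ell$ is null-homotopic in $\mathcal M$. It is homeomorphic to a subset of a Cantor set. So there is a continuous $\psi_1:\mathcal M\to\mathbb R$ that is injective on $W_0$. Extend the inverse of $\psi_1|_{W_0}$ to a continuous map $\beta:\mathbb R\to\mathcal M$, affine on the bounded complementary intervals and constant on the unbounded ones. Define

$$\psi_2(y)=\|y-\beta(\psi_1(y))\|,\qquad\Theta(y)=\beta(\psi_1(y))+\psi_2(y)\,(1,1).$$

Then $\Theta(y)\ge y$, with equality on $W_0$. The set $S_\Theta(w)$ depends continuously on the two weakly continuous functionals $\psi_i(\zeta(\pi w))$. Together with Lemmas 5.1(i) and 2.3, this proves (i).

For (ii), it suffices to treat $m=2$, since we may restrict a family to a coordinate plane. The map $R(q)=\iota(\zeta(u_q))$ is continuous. Consider the families $g$ that map the closed unit disc into $U$, and for which $R\circ g$ restricts on the unit circle to an essential loop in $Q\setminus W$. They form an open set, which contains every continuous extension of $\gamma$.

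For each such $g$, the image of the disc under $R\circ g$ must meet $W$. So there is a parameter $p$ with $g(p)\in U$ and $\zeta(u_{g(p)})\in W_0$. By Lemma 5.1(ii), $g(p)$ is not well-posed. □

The last two examples concern the remaining assumptions of Corollary 4.2. In both, $h=0$, the constraint depends on one linear functional, and $B$ is the closed unit ball of $\ell^2$.

**Example 5.1.** Without uniqueness, even well-posedness in the generalized sense can fail on an open set of loads. On $K=[0,1]^2\times B$, define the completely continuous map

$$S(t,s,x)=\{t\}\times\overline{\operatorname{co}}\Big(\{0\}\cup\{(|t-s_k|^{1/2},e_k):\ k\ge1\}\Big).$$

Let $q=(q_0,-a,y)$ with $a>\sqrt2\,\|y\|$. The intervals $\{t:|t-s_k|<y_k^2/a^2\}$ have total length less than $1$, so some $t\in[0,1]$ lies in none of them. For this $t$, the point $(t,0,0)$ is a solution. If $k_j\to\infty$ and $s_{k_j}\to t$, then $(t,|t-s_{k_j}|^{1/2},e_{k_j})$ is an approximating sequence with no norm convergent subsequence.

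**Example 5.2.** Hausdorff continuity cannot be replaced by the weak closedness and weak-to-strong lower semicontinuity of [19, Theorem 5.2]. Let $e(t)$, $0<t\le1$, be a continuous curve of unit vectors with $e(t)\rightharpoonup0$ as $t\downarrow0$, and put $e(0)=0$. On $K=[0,1]\times B$, let

$$S(t,x)=\{0\}\times[0,e(t)].$$

This map has both properties, and $0$ is the unique solution for every load. However, $(1/j,e(1/j))$ is approximating for every load, so no load is well-posed.
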